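# A Short Proof of the Bernstein–von Mises Theorem for Correctly Specified Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Bernstein–von Mises theorem of Chib, Shin and Simoni for the exponentially tilted empirical likelihood posterior in correctly specified conditional moment models. We keep their growth condition $\zeta(K)K^2/\sqrt n\to0$ on the number $K$ of approximating functions, their identification condition and their conclusion in total variation. We use only part of their regularity conditions, with a prior density that is continuous and positive at the true parameter. Near that parameter, one Taylor expansion shows that the likelihood exists and gives its Gaussian form. Farther away, up to the fixed distance at which the identification condition applies, the arithmetic–geometric mean inequality shows that the likelihood is negligible. A brief further argument removes the condition on second derivatives of the moment function.

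**Keywords:** Bernstein–von Mises theorem, conditional moment restrictions, exponentially tilted empirical likelihood.

## 1 Introduction

Suppose that a parameter $\theta\in\Theta\subset\mathbb R^p$ is tied to the data only through the conditional moment restrictions

$$\mathbf E[\rho(X,\theta)\mid Z]=0,\tag{1.1}$$

where $\rho$ is a known function with values in $\mathbb R^d$. Chib, Shin and Simoni (2022), hereafter CSS, multiply $\rho$ by $K$ approximating functions of $Z$ and form a posterior from the exponentially tilted empirical likelihood (ETEL) of the resulting $dK$ moments. Their Theorem 3.1 is a Bernstein–von Mises (BvM) theorem. Under regularity and identification conditions, if (1.1) is correct and $K$ grows slowly enough, the posterior is asymptotically normal with the efficient variance of Chamberlain (1987). This is the theorem that we reprove. Their separate results on misspecification and model comparison are not treated here.

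CSS outline their proof in their Section 3.3. They first show that the posterior contracts at rate $n^{-1/2}$. They then establish local asymptotic normality on compact sets, which requires rates for a tilting parameter of growing dimension. Finally they adapt the proof of van der Vaart (1998, Theorem 10.1). Our comparison is with this outline. The details are in an online supplement, which we have not consulted.

The proof below rests on two observations. First, any probabilities $p_i$ with $\sum_i p_ia_i=0$ satisfy

$$\prod_{i=1}^n np_i\le\prod_{i=1}^n\frac1{1+t'a_i}\tag{1.2}$$

whenever the denominators are positive. If the $a_i$ are independent and $t$ is not random, the right side has independent factors. The tails of the posterior can then be bounded by computing one mean and one second moment, with no information about the tilting parameter. Second, this bound leaves only a ball of radius slightly larger than $\sqrt{K/n}$. On that ball, one expansion of $e^x$ gives the existence of the tilting parameter, its value and the value of the likelihood.

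As a result, neither the ETEL nor the tilting parameter is ever differentiated in $\theta$. We need no preliminary consistency result, no theory of generalized empirical likelihood estimators and no general BvM theorem.

The ingredients have precedents. Inequality (1.2) is weak duality for empirical likelihood (Owen, 2001). Controlling posterior tails through expected likelihood ratios is a method of Ibragimov and Has'minskii (1981). The division of the parameter space into three regions is classical; see Chernozhukov and Hong (2003). Quadratic approximations with a growing number of moments appear in Donald, Imbens and Newey (2003), Hjort, McKeague and Van Keilegom (2009) and Peng and Schick (2013). We locate the minimizer by the sign of the gradient on a sphere, as in Portnoy (1988). The approximation of the efficient score by unconditional moments goes back to Chamberlain (1987) and Donald, Imbens and Newey (2003). Our contribution is to combine these devices so that the tail bound and the expansion meet under the growth condition of CSS.

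Among related BvM theorems, Chib, Shin and Simoni (2018) treat a fixed number of moments. Chib, Shin and Simoni (2026) give a more direct argument for linear instrumental variable models, also with a fixed number of moments. Walker (2024) studies (1.1) with a different posterior. None of these covers the theorem considered here, and we know of no proof of it other than the original.

Section 2 fixes the setting. Section 3 states the theorem and outlines the proof. Section 4 removes the second-derivative condition, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Setting and Motivation

The observations $W_i=(X_i,Z_i)$, $i\le n$, are i.i.d. copies of $W=(X,Z)$, and (1.1) holds at an interior point $\theta_*$ of $\Theta$. The dimensions $p$ and $d$ are fixed. We write $\|\cdot\|$ for the Euclidean and operator norms. With $\rho_\theta=\partial\rho/\partial\theta'$, define

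$$D(Z)=\mathbf E[\rho_\theta(X,\theta_*)\mid Z],\qquad \Sigma(Z)=\mathbf E[\rho(X,\theta_*)\rho(X,\theta_*)'\mid Z],$$

$$\psi(W)=D(Z)'\Sigma(Z)^{-1}\rho(X,\theta_*),\qquad J=\mathbf E[\psi\psi']=\mathbf E[D'\Sigma^{-1}D],$$

$$\Delta_n=-J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(W_i).$$

In CSS, $J^{-1}$ and $\Delta_n$ are called $V_{\theta_*}$ and $\Delta_{n,\theta_*}$. We also put $\theta_h=\theta_*+h/\sqrt n$.

The growth of $K$ shapes the proof in the following way. Relative to uniform weights, the log likelihood at $\theta_*$ is about $-dK/2$. A crude upper bound on the likelihood at $\theta_h$ is therefore useful only when $\|h\|$ is much larger than $\sqrt K$. For this reason we expand the likelihood on a ball $\|h\|\le R$, where $R/\sqrt K$ tends slowly to infinity.

## 3 Prior-Posterior Analysis

### 3.1 Expanded moment conditions

Let $q^K(Z)$ be a vector of $K=K_n$ approximating functions, and let $g(W,\theta)=\rho(X,\theta)\otimes q^K(Z)$.

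**Assumption 3.1.**

(a) If $\mathbf E[a(Z)^2]<\infty$, then $\inf_\gamma\mathbf E[(a(Z)-\gamma'q^K(Z))^2]\to0$ as $K\to\infty$.

(b) $\|q^K(Z)\|\le\zeta(K)$ for a constant $\zeta(K)\ge\sqrt K$, and the eigenvalues of $\mathbf E[q^K(Z)q^K(Z)']$ have a positive lower bound that does not depend on $K$.

### 3.2 Posterior distribution

Let $H_{n,K}$ be the set of $\theta\in\Theta$ for which the origin is interior to the convex hull of the vectors $g(W_i,\theta)$. On this set, the ETEL weights (Schennach, 2005) are

$$\hat p_i(\theta)=\frac{e^{\hat\lambda(\theta)'g(W_i,\theta)}}{\sum_je^{\hat\lambda(\theta)'g(W_j,\theta)}},\qquad \hat\lambda(\theta)=\arg\min_{\lambda\in\mathbb R^{dK}}\sum_ie^{\lambda'g(W_i,\theta)}.$$

The first-order condition gives $\sum_i\hat p_i(\theta)g(W_i,\theta)=0$. Set $L_n(\theta)=\prod_in\hat p_i(\theta)$ on $H_{n,K}$ and $L_n(\theta)=0$ elsewhere. For a prior density $\pi$, the posterior is

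$$\pi(\theta\mid W_{1:n},K)\propto\pi(\theta)L_n(\theta).$$

### 3.3 Asymptotic properties

The regularity conditions on $\rho$ involve only an open ball $\mathcal U\subset\Theta$ centered at $\theta_*$.

**Assumption 3.2.**

(a) $\rho(X,\cdot)$ is continuously differentiable on $\mathcal U$, and $\mathbf E[b_0^4+b_1^2\mid Z]$ is bounded, where $b_0=\sup_{\mathcal U}\|\rho(X,\theta)\|$ and $b_1=\sup_{\mathcal U}\|\rho_\theta(X,\theta)\|$.

(b) The eigenvalues of $\Sigma(Z)$ are bounded away from zero, and $J$ is nonsingular.

**Assumption 3.3.** $\rho(X,\cdot)$ is twice continuously differentiable on $\mathcal U$, and $\mathbf E[b_2^2\mid Z]$ is bounded, where $b_2=\max_j\sup_{\mathcal U}\|\partial^2\rho_j(X,\theta)/\partial\theta\,\partial\theta'\|$.

**Assumption 3.4.** The prior has a Lebesgue probability density $\pi$ that is continuous and positive at $\theta_*$.

These conditions come from Assumptions 3.1, 3.2, 3.4, 3.5 and 3.7 of CSS, whose statement also presupposes that $J$ is invertible. We do not need their Assumptions 3.3(c) and 3.6, which impose moment bounds over all of $\Theta$ and a second growth condition.

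Two points of reading should be recorded. We take their continuity condition on the prior to refer to its density, since a jump at $\theta_*$ would survive in the limit. Also, their second-derivative condition is printed with $\theta_*$ inside a supremum over $\theta$, and Assumption 3.3 puts $\theta$ there. Section 4 dispenses with Assumption 3.3 altogether, so the printed version is covered too.

**Theorem 3.1 (Bernstein–von Mises).** *Let Assumptions 3.1–3.4 hold in the setting of Section 2, and let $K\to\infty$ with $\zeta(K)K^2/\sqrt n\to0$. Suppose that for each $\delta>0$ there is an $\epsilon>0$ with*

$$P\Big(\sup_{\|\theta-\theta_*\|>\delta}L_n(\theta)\le e^{-n\epsilon}L_n(\theta_*)\Big)\to1.\tag{3.1}$$

*Then $\Delta_n=O_p(1)$ and, with the supremum taken over all Borel sets $B\subset\mathbb R^p$,*

$$\sup_B\Big|\pi\big(\sqrt n(\theta-\theta_*)\in B\mid W_{1:n},K\big)-\mathcal N_{\Delta_n,J^{-1}}(B)\Big|\overset p\to0.$$

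Condition (3.1) is the identification condition (3.6) of CSS, exponentiated.

The proof has three steps. Lemma A.1 identifies $J$ and $\Delta_n$ by an orthogonal projection. Lemma A.2 expands $\log L_n(\theta_h)$ for $\|h\|\le R$. Lemma A.3 uses (1.2) to discard the region $R<\|h\|\le\delta\sqrt n$. Condition (3.1) handles what remains, and the theorem follows by integration.

## 4 Additional Topics: Second Derivatives

Assumption 3.3 is used once, to linearize the sample moments. It can be removed with the help of one textbook maximal inequality, stated in Appendix A.5.

**Theorem 4.1.** *Theorem 3.1 remains true if Assumption 3.3 is omitted and its other hypotheses are kept.*

## 5 Conclusion

Under the hypotheses of Theorem 3.1, asymptotic normality of the ETEL posterior follows from a projection, a Taylor expansion and the arithmetic–geometric mean inequality. The exponential form of the weights matters only in the expansion. The tail bound uses only the fact that the weights satisfy the moment conditions.

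## Appendix: Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line but do not depend on $n$, $K$, $\theta$ or $h$. We abbreviate "with probability approaching one" to w.p.a.1.

### A.1 Normalization and the efficient score

Multiplying $g$ by an invertible matrix changes neither $H_{n,K}$ nor the weights. We may therefore replace $q^K$ by $q=(\mathbf E[q^Kq^{K\prime}])^{-1/2}q^K$, for which $\mathbf E[qq']=I$, $\mathbf E\|q\|^2=K$ and $\|q\|\le C\zeta(K)$. Since $cI\preceq\Sigma(Z)\preceq CI$, the matrix $\Omega=\mathbf E[\Sigma(Z)\otimes qq']$ has eigenvalues in $[c,C]$. From now on,

$$g(W,\theta)=\Omega^{-1/2}\big(\rho(X,\theta)\otimes q(Z)\big).$$

Thus $g_*=g(W,\theta_*)$ has mean zero and identity covariance. For every $u\in\mathbb R^{dK}$,

$$u'g(W,\theta)=\alpha_u(Z)'\rho(X,\theta),\qquad \mathbf E\|\alpha_u\|^2=\|\Omega^{-1/2}u\|^2\le C\|u\|^2.\tag{A.1}$$

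Here $\alpha_u$ is a $d$-vector of linear combinations of the entries of $q$, and every such vector arises from some $u$.

For $k=0,1,2$, the $k$th derivative of $g(W,\cdot)$ is bounded on $\mathcal U$ by $B_k=Cb_k\|q\|$. We write $B_{ki}$ for its value at $W_i$. Conditioning on $Z$ gives

$$\mathbf EB_k^2\le CK,\qquad \mathbf EB_0^4\le C\zeta(K)^2K=Cn\kappa^2,\qquad\text{where }\kappa=\zeta(K)\sqrt{K/n}.\tag{A.2}$$

The growth condition says that $K^{3/2}\kappa\to0$. Put $R=\sqrt K\,(K^{3/2}\kappa)^{-1/6}$. Since $\zeta(K)\ge\sqrt K$,

$$R/\sqrt K\to\infty,\qquad R^3\kappa\to0,\qquad K/\sqrt n\le\kappa.\tag{A.3}$$

In particular $R^2/\sqrt n\to0$, so $\theta_h\in\mathcal U$ for $\|h\|\le R$. Finally, define

$$\mu(\theta)=\mathbf Eg(W,\theta),\qquad G=\mathbf E\Big[\frac{\partial g(W,\theta_*)}{\partial\theta'}\Big],$$

$$a_i(h)=\frac{g(W_i,\theta_h)}{\sqrt n},\qquad s(h)=\sum_ia_i(h),\qquad S(h)=\sum_ia_i(h)a_i(h)'.$$

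Note that $\mathbf E\|s(0)\|^2=dK$.

**Lemma A.1.**

*(a) $G'G\to J$ and $G's(0)=-J\Delta_n+o_p(1)$.*

*(b) As $\theta\to\theta_*$, $\|\mu(\theta)-G(\theta-\theta_*)\|=o(\|\theta-\theta_*\|)$ uniformly in $K$. Hence, for every small enough fixed $\delta>0$, we have $\|\mu(\theta)\|\ge c\|\theta-\theta_*\|$ whenever $\|\theta-\theta_*\|\le\delta$.*

*Proof.* (a) By (A.1), $\mathbf E[u'g_*\psi']=\mathbf E[\alpha_u'D]=u'G$, so $G=\mathbf E[g_*\psi']$. The coordinates of $g_*$ are orthonormal, and so $G'g_*$ is the $L^2$ projection of $\psi$ on their span. Each coordinate of $\psi$ has the form $\beta(Z)'\rho(X,\theta_*)$ with $\beta$ bounded. By Assumption 3.1(a),

$$\inf_u\mathbf E\big[(\beta'\rho(X,\theta_*)-u'g_*)^2\big]\le C\inf_u\mathbf E\|\beta-\alpha_u\|^2\to0.$$

Therefore $G'g_*\to\psi$ in $L^2$. Taking covariances gives $G'G\to J$. By independence, $\mathbf E\|G's(0)+J\Delta_n\|^2=\mathbf E\|G'g_*-\psi\|^2\to0$.

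(b) Let $r_\theta=\rho(X,\theta)-\rho(X,\theta_*)-\rho_\theta(X,\theta_*)(\theta-\theta_*)$. By (A.1) and the Cauchy–Schwarz inequality,

$$\|\mu(\theta)-G(\theta-\theta_*)\|=\sup_{\|u\|=1}\mathbf E[\alpha_u'r_\theta]\le C(\mathbf E\|r_\theta\|^2)^{1/2}.$$

The right side does not involve $K$. It is $o(\|\theta-\theta_*\|)$ by dominated convergence, because $\|r_\theta\|\le2b_1\|\theta-\theta_*\|$. The lower bound follows since $G'G\to J\succ0$. ∎

### A.2 The local expansion

**Lemma A.2.** *W.p.a.1, $\theta_h\in H_{n,K}$ for all $\|h\|\le R$. Uniformly over these $h$,*

$$\log L_n(\theta_h)=-\tfrac12\|s(0)+Gh\|^2+o_p(1).$$

*Proof.* All bounds in this proof are uniform over $\|h\|\le R$.

*Sample moments.* Let $\hat G$ be the sample analogue of $G$. Summing the variances of the entries and using (A.2), we get $\mathbf E\|S(0)-I\|^2\le C\kappa^2$ and $\mathbf E\|\hat G-G\|^2\le CK/n$. Taylor's formula, Markov's inequality and (A.2)–(A.3) then give

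$$\sum_i\|a_i(h)\|^4\le n^{-2}\sum_iB_{0i}^4=O_p(\kappa^2),\tag{A.4}$$

$$\|S(h)-I\|\le\|S(0)-I\|+2Rn^{-3/2}\sum_iB_{0i}B_{1i}=O_p(R\kappa),\tag{A.5}$$

$$\|s(h)-s(0)-Gh\|\le R\|\hat G-G\|+R^2n^{-3/2}\sum_iB_{2i}=O_p(R^2\kappa).\tag{A.6}$$

Since $\|s(0)\|=o_p(R)$ and $\|G\|$ is bounded, there is a constant $C_0$ such that $\sup_h\|s(h)\|\le C_0R$ w.p.a.1.

*The expansion.* Drop the argument $h$ and let $F(t)=\sum_ie^{t'a_i}$. Uniformly over $\|t\|\le2C_0R$, (A.4) gives $\sum_i(t'a_i)^4=O_p(R^4\kappa^2)=o_p(1)$. So w.p.a.1 all the $|t'a_i|$ are at most one, and $e^{t'a_i}=1+t'a_i+r_i$ with $|r_i|\le(t'a_i)^2$. By the Cauchy–Schwarz inequality, $\|\sum_ir_ia_i\|^2\le\|S\|\sum_ir_i^2$. Together with (A.5), this yields

$$\nabla F(t)=s+St+\sum_ir_ia_i=s+t+O_p(R^2\kappa),\qquad\|t\|\le2C_0R.\tag{A.7}$$

*Existence.* By (A.7), w.p.a.1 we have $t'\nabla F(t)>0$ on the sphere $\|t\|=2C_0R$. The minimum of $F$ over the ball is then attained at an interior point $\hat t$, where $\sum_ie^{\hat t'a_i}a_i=0$. By (A.5) the $a_i$ span $\mathbb R^{dK}$. The origin is thus a strictly positive convex combination of spanning vectors, so it is interior to their convex hull and $\theta_h\in H_{n,K}$. As $F$ is strictly convex, $\hat\lambda(\theta_h)=\hat t/\sqrt n$.

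*Value.* At $\hat t$, (A.7) gives $\hat t=-s+O_p(R^2\kappa)$. Integrating (A.7) along the segment from $0$ to $\hat t$ gives

$$F(\hat t)-n=\hat t's+\tfrac12\|\hat t\|^2+O_p(R^3\kappa).$$

This is $O_p(R^2)$, so $n\log(F(\hat t)/n)=F(\hat t)-n+O_p(R^4/n)$. By (A.3),

$$\log L_n(\theta_h)=\hat t's-n\log\frac{F(\hat t)}n=-\tfrac12\|\hat t\|^2+o_p(1)=-\tfrac12\|s(h)\|^2+o_p(1).\tag{A.8}$$

By (A.6), replacing $s(h)$ with $s(0)+Gh$ changes the last expression by $O_p(R^3\kappa)=o_p(1)$. ∎

### A.3 The tail bound

**Lemma A.3.** *For $\delta$ as in Lemma A.1(b),*

$$\int_{R<\|h\|\le\delta\sqrt n}\frac{L_n(\theta_h)}{L_n(\theta_*)}\,dh\overset p\to0.$$

*Proof.* Let $A_n$ be the event that $\sqrt{K/n}\,\max_iB_{0i}\le1/2$. By (A.2) and a union bound, $P(A_n^c)\le CK^2\kappa^2\to0$.

Fix $h$ in the region of integration. Take the nonrandom vector $t=\sqrt K\,\mu(\theta_h)/\|\mu(\theta_h)\|$ and put $x_i=t'a_i(h)$. The $x_i$ are i.i.d., and $|x_i|\le1/2$ on $A_n$. By Lemma A.1(b) and (A.1),

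$$n\mathbf Ex_1=\sqrt{nK}\,\|\mu(\theta_h)\|\ge c\sqrt K\|h\|,\qquad n\mathbf Ex_1^2\le\mathbf E[\|\alpha_t\|^2b_0^2]\le CK.$$

If $\theta_h\in H_{n,K}$, then $\sum_i\hat p_ix_i=0$. On $A_n$, the arithmetic–geometric mean inequality therefore gives

$$\prod_in\hat p_i(1+x_i)\le\Big(\sum_i\hat p_i(1+x_i)\Big)^n=1.$$

Hence on $A_n$,

$$L_n(\theta_h)\le\prod_i(1+x_i)^{-1}\le\prod_i(1-x_i+2x_i^2),$$

and this is trivially true if $\theta_h\notin H_{n,K}$. The polynomial $1-x+2x^2$ is positive on all of $\mathbb R$, so independence gives

$$\mathbf E[1_{A_n}L_n(\theta_h)]\le(1-\mathbf Ex_1+2\mathbf Ex_1^2)^n\le\exp\big(CK-c\sqrt K\|h\|\big).$$

Integrating in $h$ and applying Markov's inequality, we obtain

$$\int_{R<\|h\|\le\delta\sqrt n}L_n(\theta_h)\,dh=O_p\big(e^{CK-c\sqrt KR/2}\big).$$

Lemma A.2 at $h=0$ gives $-\log L_n(\theta_*)=O_p(K)$. The claim follows because $\sqrt KR/K\to\infty$. ∎

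### A.4 Proof of Theorem 3.1

We have $\mathbf E\|\Delta_n\|^2=\operatorname{tr}J^{-1}$, so $\Delta_n=O_p(1)$. W.p.a.1 $L_n(\theta_*)>0$, and the posterior density of $h$ is proportional to

$$f_n(h)=\frac{\pi(\theta_h)L_n(\theta_h)}{\pi(\theta_*)L_n(\theta_*)},$$

taken to be zero when $\theta_h\notin\Theta$. Define

$$\varphi_n(h)=\exp\big(-h'G's(0)-\tfrac12h'G'Gh\big),\qquad\tilde\varphi_n(h)=\exp\big(h'J\Delta_n-\tfrac12h'Jh\big).$$

By Lemma A.1(a), both functions are bounded by $M_ne^{-c\|h\|^2}$ for some $M_n=O_p(1)$, and their exponents differ by at most $o_p(1)(\|h\|+\|h\|^2)$. Since $|e^x-e^y|\le|x-y|\max(e^x,e^y)$, it follows that $\int|\varphi_n-\tilde\varphi_n|=o_p(1)$. The same bound gives $\int_{\|h\|>R}\varphi_n=o_p(1)$.

Choose $\delta$ as in Lemma A.1(b), and small enough that $\pi$ is bounded on $\|\theta-\theta_*\|\le\delta$. There are three regions.

1. On $\|h\|\le R$, Lemma A.2 and Assumption 3.4 give $f_n=(1+o_p(1))\varphi_n$ uniformly. The integral of $|f_n-\varphi_n|$ over this region is therefore $o_p(1)$.
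2. On $R<\|h\|\le\delta\sqrt n$, the integral of $f_n$ is $o_p(1)$ by Lemma A.3.
3. On $\|h\|>\delta\sqrt n$, (3.1) shows that w.p.a.1 the integral of $f_n$ is at most $n^{p/2}e^{-n\epsilon}/\pi(\theta_*)$, which tends to zero.

Thus $\int|f_n-\tilde\varphi_n|=o_p(1)$. Since $\int\tilde\varphi_n\ge\int e^{-h'Jh/2}\,dh>0$, the posterior is well defined w.p.a.1, and

$$\int\Big|\frac{f_n}{\int f_n}-\frac{\tilde\varphi_n}{\int\tilde\varphi_n}\Big|\le\frac{2\int|f_n-\tilde\varphi_n|}{\int\tilde\varphi_n}\overset p\to0.$$

The function $\tilde\varphi_n/\int\tilde\varphi_n$ is the density of $\mathcal N_{\Delta_n,J^{-1}}$. ∎

### A.5 Proof of Theorem 4.1

Assumption 3.3 entered only through (A.6). In its place we use the following inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35, combined as in the proof of Corollary 5.53). If measurable real functions $m_\theta$ satisfy $|m_{\theta_1}-m_{\theta_2}|\le\dot m\|\theta_1-\theta_2\|$ on the ball $\|\theta-\theta_*\|\le r$ in $\mathbb R^p$, then

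$$\mathbf E\sup_{\|\theta-\theta_*\|\le r}|\mathbb G_n(m_\theta-m_{\theta_*})|\le C_p\,r\,(\mathbf E\dot m^2)^{1/2}.$$

Here $\mathbb G_nm=n^{-1/2}\sum_i(m(W_i)-\mathbf Em)$, and $C_p$ depends only on $p$.

Apply this to each of the $dK$ functions $\rho_jq_k$, with $r=R/\sqrt n$ and $\dot m=b_1|q_k|$, for which $\mathbf E\dot m^2\le C$. Adding the bounds and using $K/\sqrt n\le\kappa$, we get, uniformly over $\|h\|\le R$,

$$s(h)=s(0)+Gh+v(h)+O_p(R\kappa),\qquad v(h)=\sqrt n\,\mu(\theta_h)-Gh.$$

The vector $v(h)$ is not random. By Lemma A.1(b), $\|v(h)\|\le\eta_n\|h\|$ for a sequence $\eta_n\to0$.

In particular, $\sup_h\|s(h)\|\le C_0R$ w.p.a.1 for a suitable $C_0$. The proofs of existence and of (A.8) used only this bound, (A.4) and (A.5). So they still hold, and Lemma A.3 holds with them. Only the first region in Section A.4 needs a new argument. There, (A.8) gives uniformly

$$f_n=(1+o_p(1))\,\varphi_ne^{-Y},\qquad Y(h)=v's(0)+v'Gh+\tfrac12\|v\|^2,$$

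and $|Y|\le|v's(0)|+C\eta_n\|h\|^2$. It suffices to show that

$$\int_{\|h\|\le R}e^{-c\|h\|^2}|e^{-Y(h)}-1|\,dh\overset p\to0.\tag{A.9}$$

We use a self-normalized exponential bound of the kind found in Delyon (2009). For all real $x$,

$$e^{x-x^2}\le1+x+x^2.$$

Indeed, $x-x^2\le\log(1+x)$ when $x\ge-1/2$, and otherwise the left side is below $e^{-3/4}<3/4\le1+x+x^2$. Taking $x=t'a_i(0)$ for a nonrandom $t$ and using independence gives $\mathbf E\exp(t's(0)-t'S(0)t)\le e^{\|t\|^2}$. The event $E_n=\{\|S(0)\|\le2\}$ holds w.p.a.1, and

$$\mathbf E[1_{E_n}e^{t's(0)}]\le e^{3\|t\|^2}.$$

Use this with $t=\pm2v(h)$. Since $|e^{-Y}-1|\le|Y|e^{|Y|}$ and $\mathbf E(v's(0))^2=\|v\|^2$, the Cauchy–Schwarz inequality gives

$$\mathbf E\big[1_{E_n}|e^{-Y}-1|\big]\le(\mathbf EY^2)^{1/2}\big(\mathbf E[1_{E_n}e^{2|Y|}]\big)^{1/2}\le C\eta_n(\|h\|+\|h\|^2)\,e^{C\eta_n\|h\|^2}.$$

The integral of this bound against $e^{-c\|h\|^2}$ is $O(\eta_n)$. Markov's inequality now gives (A.9). ∎
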